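# Identification of the optimal face by a gap function descent method with exact line search

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the descent method for the regularized gap function, with parameter $\gamma$ and exact line search, reaches the optimal face of a strongly monotone, locally Lipschitz variational inequality on a polyhedron. The solution is assumed nondegenerate, and the starting point is drawn at random from a shrinking parabolic neighbourhood of it. Suppose that the generalized Jacobian, reduced to the face, is one symmetric matrix with extreme eigenvalues $\lambda_1\le\lambda_m$. Then the probability of reaching the face tends to one if $\gamma\le\lambda_1$ or $\gamma\ge(\lambda_1+\lambda_m)/2$, and this can fail for every intermediate $\gamma$. For $\gamma\le\lambda_1$, the limiting tail of the identification time has the exact exponential rate $1-\gamma/\lambda_m$. If instead no reduced Jacobian has a real eigenvalue and $\gamma$ is small, a run started near the solution reaches the face within one step or never.

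**AMS Subject Classification:** 65K15, 90C33, 37N40.

**Key Words and Phrases:** Variational inequality, gap function, exact line search, active constraints, Boole transformation.

## 1 Introduction

Given a polyhedron $X\subset\mathbb R^n$ and a mapping $F$, consider the variational inequality of finding $x^*\in X$ with

$$\langle F(x^*),x-x^*\rangle\ge0\qquad\forall\,x\in X. \tag{1}$$

For $\gamma>0$, Fukushima [7] introduced the gap function

$$\varphi(x)=\max_{y\in X}\Big\{\langle F(x),x-y\rangle-\frac\gamma2\|x-y\|^2\Big\},$$

whose maximizer is $y(x)=\Pi_X(x-F(x)/\gamma)$, and the descent method

$$d^k=y(x^k)-x^k,\qquad t_k\in\arg\min_{t\in[0,1]}\varphi(x^k+td^k),\qquad x^{k+1}=x^k+t_kd^k. \tag{2}$$

Konnov, Panicucci and Passacantando [10] proved that (2) converges when $F$ is strongly monotone and locally Lipschitz. An Armijo variant is treated in [11]. A metric $\gamma G$ in place of $\gamma I$ reduces to our setting by a linear change of variables.

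The experiments in [10] suggest a question. In Table 2 of that paper, the two runs that start on the optimal face take 14 iterations, while the other nine take between 25 and 56. *Does a run started off the optimal face ever reach it?*

Finite identification of active constraints is known for gradient projection, Newton-like and proximal methods; see Burke and Moré [3], [4] and Hare and Lewis [8]. The arguments used there show that $y(x^k)$ eventually lies on the optimal face. From then on, however, $x^k$ can get there only through a step $t_k=1$. Such steps are natural for large $\gamma$. For small $\gamma$ the steps taken on the face are of order $\gamma$, and we know of no result that decides the question.

We study it near a nondegenerate solution. A point at tangential distance $r$ from $x^*$ is sent to the face at once, unless its distance from the face is $O(r^2)$. We therefore draw $x^0$ uniformly from a window of these dimensions and let $r\to0$.

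Suppose that the reduced generalized Jacobian is a single symmetric matrix with distinct eigenvalues $\lambda_1<\dots<\lambda_m$. Theorem 9 shows that, for every $\gamma\le\lambda_1$, the line search eventually takes a unit step with probability tending to one. It also gives the exact exponential rate of the limiting waiting time. Identification holds in the same sense for $\gamma\ge(\lambda_1+\lambda_m)/2$. For $m=2$, under a Hölder condition on the reduced Jacobian, it fails at every $\gamma$ in between. Theorem 11 shows that the behaviour for small $\gamma$ is reversed when the reduced Jacobians have no real eigenvalues.

The closest earlier analysis is that of unconstrained exact line search on quadratics, due to Akaike [1] and extended by Pronzato, Wynn and Zhigljavsky [12]; see also [6]. We use their two-cycles and stability calculation in parts (b) and (c) of Theorem 9. The main new observation is that, in the presence of the constraint, the reciprocal step lengths evolve by a transformation of the kind studied by Boole [2]. This gives an explicit measure that contracts under preimages.

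## 2 Preliminaries

We work under the following assumptions.

**(A1)** *$X$ is a polyhedron with nonempty interior.*

**(A2)** *$F$ is locally Lipschitz and strongly monotone with constant $\tau>0$ on an open convex set containing $X$.*

**Proposition 1.** (see [10, Proposition 6 and Theorem 9]) *Under (A1) and (A2), problem (1) has a unique solution $x^*$, and $\varphi(x)\ge\sigma\|x-x^*\|^2$ on $X$ for some $\sigma>0$. Method (2) stops at $x^*$ or converges to it.*

Since $\varphi$ is continuous, $\varphi(x^*)=0$ and $\varphi(x^k)$ does not increase, a run started close enough to $x^*$ stays in any prescribed neighbourhood of $x^*$.

Put $f=F(x^*)$. The *optimal face* is $X^*=\{x\in X:\langle f,x-x^*\rangle=0\}$.

**(A3)** *$x^*$ lies in the relative interior of $X^*$, and $0<\dim X^*<n$.*

This is the usual nondegeneracy condition, with the two trivial dimensions excluded. Let $T$ be the subspace parallel to $X^*$ and $P$ the orthogonal projection onto $T$. We write

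$$x=x^*+u+z,\qquad u\in T,\quad z\in T^\perp.$$

The tangent cone of $X$ at $x^*$ is $T+C$, where $C$ is a polyhedral cone with nonempty interior in $T^\perp$. Near $x^*$, the set $X$ coincides with $x^*+T+C$. We have $Pf=0$ and $\langle f,z\rangle>0$ on $C\setminus\{0\}$, hence

$$\|z\|\le c\,\langle f,z\rangle\qquad\forall\,z\in C. \tag{3}$$

Here and below, $c$ denotes positive constants that may depend on the problem and on $\gamma$.

With $\partial F$ the Clarke generalized Jacobian, define the *reduced Jacobians*

$$\mathcal A(x)=\{PV|_T:V\in\partial F(x)\},\qquad \mathcal A=\mathcal A(x^*),\qquad L=\max_{A\in\mathcal A}\|A\|.$$

The set $\mathcal A$ is compact and convex, and $\langle v,Av\rangle\ge\tau\|v\|^2$ for $A\in\mathcal A$ and $v\in T$ [9, Proposition 2.3]. By upper semicontinuity,

$$\omega(r):=\sup\{\operatorname{dist}(B,\mathcal A):B\in\mathcal A(x),\ \|x-x^*\|\le r\}\to0\qquad(r\to0).$$

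For $x,x'$ within a small distance $r$ of $x^*$, the mean value theorem [5, Proposition 2.6.5] gives some $A\in\mathcal A$ with

$$\|PF(x')-PF(x)-A(u'-u)\|\le\omega(r)\|u'-u\|+c\|z'-z\|. \tag{4}$$

Some results also require the following assumption.

**(A4)** *$\mathcal A$ consists of a single operator $A$.*

This holds if $F$ is $C^1$, but it also allows kinks along the face (see Example 3).

Break ties in (2) by any Borel rule. Let $K(x^0)$ be the first $k$ with $x^k\in X^*$, or $\infty$ if there is none. Let $\Pr$ be the uniform probability on

$$W=\{(u,z)\in T\times C:\|u\|\le1,\ \|z\|\le1\},$$

and for small $r>0$ put

$$x_r(u,z)=x^*+ru+r^2z,\qquad p_k(r)=\Pr\{K(x_r)>k\},\qquad p_\infty(r)=\Pr\{K(x_r)=\infty\}.$$

Replacing $(F,\gamma)$ by $(F/\gamma,1)$ does not change the iterates. **We take $\gamma=1$ in statements 2–8 and in all proofs, unless $\gamma$ is written explicitly.**

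## 3 The gap function near the solution

**Proposition 2.** *Assume (A1)–(A3). Let $x=x^*+u+z\in X$ be close to $x^*$, and put*

$$d=y(x)-x,\qquad w(t)=PF(x+td),\qquad w=w(0),\qquad \zeta=\langle f,z\rangle,\qquad \ell=\|x-x^*\|.$$

*(a) We have $d=-w-z$. Thus a step of length $t$ replaces $z$ by $(1-t)z$.*

*(b) We have $\varphi(x+td)=\frac12\|w(t)\|^2+\psi(t)$, where, uniformly for $t,t'\in[0,1]$,*

$$\psi(t')-\psi(t)=-(t'-t)\,(1+O(\ell))\,\zeta, \tag{5}$$

$$w(t')-w(t)=-(t'-t)\big[Aw+O(\omega(c\ell)\|w\|+\|z\|)\big] \tag{6}$$

*for some $A\in\mathcal A$ depending on $x,t,t'$.*

*(c) If the line search returns $t<1$, then, as $\ell\to0$,*

$$\zeta\le(L+o(1))\,\|w\|\,\|w(t)\|,\qquad \|z\|=O(\|w\|^2),\qquad\|z\|=O(\|u\|^2). \tag{7}$$

*Proof.* (a) By (A3), the point $\bar y=x^*+u-w$ lies in $X^*$. The vector $F(x)+\bar y-x=(I-P)F(x)-z$ belongs to $T^\perp$ and is close to $f$. By (3), it has a nonnegative inner product with every element of $T+C\supset X-\bar y$. Hence $\bar y=y(x)$.

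(b) By (a), $\|d\|=O(\ell)$ and $\varphi(x)=\frac12\|w\|^2+\langle F(x),z\rangle-\frac12\|z\|^2$. Applying this formula at $x+td$ gives

$$\psi(t)=(1-t)\langle F(x+td),z\rangle-\tfrac12(1-t)^2\|z\|^2.$$

The function $\psi(t)-(1-t)\zeta$ has Lipschitz constant $O(\ell\|z\|)$, so (3) gives (5). Formula (6) follows from (4).

(c) Divide $\varphi(x+t'd)-\varphi(x+td)\ge0$ by $t'-t$ and let $t'\downarrow t$. By (b),

$$(1-o(1))\zeta\le\|w(t)\|\big[(L+o(1))\|w\|+c\|z\|\big].$$

Since $\|w(t)\|\|z\|=o(\zeta)$, the first estimate follows. The other two follow from (3), together with $\|w(t)\|=O(\|w\|+\|z\|)$ and $\|w\|=O(\|u\|+\|z\|)$. □

The last estimate in (7) explains the shape of the window: outside a region $\|z\|\le c\|u\|^2$, the first step reaches $X^*$.

Under (A4), associate with $(u,z)\in T\times C$, $u\neq0$, the *limit process* $w^0=Au$, $\zeta_0=\langle f,z\rangle$,

$$\begin{gathered}\alpha_k=\frac{\|Aw^k\|^2}{\langle w^k,Aw^k\rangle+\zeta_k},\qquad \bar t_k=\min\{1,1/\alpha_k\},\\ w^{k+1}=(I-\bar t_kA)w^k,\qquad \zeta_{k+1}=(1-\bar t_k)\zeta_k.\end{gathered}\tag{8}$$

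If $\alpha_k>1$, then

$$\langle w^{k+1},Aw^k\rangle=-\zeta_k. \tag{9}$$

For $z\neq0$ this shows that $w^{k+1}\ne0$. The process is therefore defined up to the first index $N\le\infty$ with $\zeta_N=0$. Note that $N>k$ means $\alpha_0,\dots,\alpha_{k-1}>1$.

**Proposition 3.** *Assume (A1)–(A4). Let $(u,z)$ range over a compact subset of $(T\setminus\{0\})\times C$, and put $\delta_r=r+\omega(cr)$. A step of (2) from $x_r(u,z)$ has length $t=\bar t_0+O(\delta_r)$ and leads to $x_r(u',z')$, where*

$$u'=(I-tA)u+O(\delta_r),\qquad z'=(1-t)z.$$

*If $\alpha_0<1$ on the compact set, then $t=1$ for all small $r$.*

*Proof.* Let $g_r(t)=r^{-2}\varphi(x_r+td)$ and

$$g(t)=\tfrac12\|(I-tA)w^0\|^2+(1-t)\zeta_0.$$

By (4), $PF(x_r)/r=w^0+O(\delta_r)$. Then (5) and (6) show that $g_r-g$ has Lipschitz constant $O(\delta_r)$ on $[0,1]$. With $D=\|Aw^0\|^2$, any minimizer $t$ of $g_r$ therefore satisfies

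$$\tfrac D2(t-\bar t_0)^2+D(1/\alpha_0-\bar t_0)(\bar t_0-t)=g(t)-g(\bar t_0)\le c\,\delta_r|t-\bar t_0|.$$

Both terms on the left are nonnegative. The first gives $t-\bar t_0=O(\delta_r)$. If $\alpha_0<1$, the second forces $t=1$ for small $r$. The formulas for $u'$ and $z'$ follow from Proposition 2(a). □

**Corollary 4.** *Assume (A1)–(A4). Let $u\ne0$, $z\neq0$, and $\alpha_j\neq1$ for all $j<N$. For each $k$ and all sufficiently small $r$, we have $K(x_r(u,z))>k$ if and only if $N>k$.*

*Proof.* Apply Proposition 3 near each of the first $\min\{k,N\}$ states of (8). □

## 4 Identification of the optimal face

Until Theorem 11, we assume (A1)–(A4) with $A$ symmetric. Symmetry is automatic if $F$ is a gradient or $X^*$ is an edge. Let $\lambda_1<\dots<\lambda_m$ be the distinct eigenvalues of $A$. After normalization they become $\mu_i=\lambda_i/\gamma$.

Write $w^0=\sum_iw_i^0v_i$, with unit eigenvectors $v_i$ for $\mu_i$ and, almost surely, $w_i^0>0$. Process (8) stays in the span of the $v_i$, so we identify $w^k$ with its coordinates in $\mathbb R^m$. Under $\Pr$, the pair $(w^0,\zeta_0)$ has bounded support and a bounded density. Near the origin, on the positive orthant, this density is a positive multiple of

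$$\zeta^{\dim T^\perp-1}\prod_iw_i^{n_i-1},$$

where $n_i$ is the multiplicity of $\mu_i$.

As long as $\zeta_k>0$, we have

$$\alpha_k<\|Aw^k\|^2/\langle w^k,Aw^k\rangle\le\mu_m. \tag{10}$$

Thus $N=1$ almost surely if $\mu_m\le1$. In Propositions 5–8 we suppose that $\mu_m>1$ and put

$$\theta=1-\frac1{\mu_m},\qquad \alpha^*=\frac{\mu_m^2}{2\mu_m-1}\in(1,\mu_m).$$

Primes denote values after one step of (8).

**Proposition 5.** (Recursion for the step length) *If $\alpha>1$, then $w_i'=(1-\mu_i/\alpha)w_i$ and*

$$\alpha'=\frac{\sum_i\mu_i^2(\mu_i-\alpha)^2w_i^2}{\sum_i\mu_i(\mu_i-1)(\mu_i-\alpha)w_i^2}. \tag{11}$$

*If $\alpha$ is not an eigenvalue, this can be written as*

$$\frac1{\alpha'}=\sum_i\frac{c_i(w')}{\mu_i-\alpha},\qquad c_i(w)=\Big(1-\frac1{\mu_i}\Big)\frac{\mu_i^2w_i^2}{\|Aw\|^2}. \tag{12}$$

*Moreover, almost surely $\alpha_j\ne1$ for all $j<N$.*

*Proof.* By (9),

$$\zeta'=-(1-1/\alpha)\langle w',Aw\rangle=\alpha^{-2}\sum_i\mu_i(\alpha-1)(\mu_i-\alpha)w_i^2.$$

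Adding $\langle w',Aw'\rangle=\alpha^{-2}\sum_i\mu_i(\mu_i-\alpha)^2w_i^2$ gives $\alpha^{-2}$ times the denominator of (11). The numerator is $\alpha^2\|Aw'\|^2$. This proves (11) and (12).

On $\{N>j\}$, the value $\alpha_j$ is a rational function of $(w^0,\zeta_0)$. When only $w_m$ is nonzero, (11) reads

$$\alpha'-\alpha^*=-(\alpha-\alpha^*)/\theta. \tag{13}$$

Hence this rational function is not constant, and its level sets are null. □

Formula (12) splits a step into two maps. The first changes $w$ with $\alpha$ fixed, and the second changes $\alpha$ with $w'$ fixed. Let $\Psi(\alpha,w)=(\alpha',w')$ be their composition, defined by these formulas almost everywhere on $\mathbb R\times(\mathbb R\setminus\{0\})^m$. On this space consider the measure

$$d\nu=d\alpha\,\prod_{i=1}^m\frac{dw_i}{|w_i|}.$$

**Proposition 6.** *If $\mu_1\ge1$, then $\nu(\Psi^{-1}B)\le\theta\,\nu(B)$ for every Borel set $B$.*

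*Proof.* For almost every fixed $\alpha$, the first map multiplies each $w_i$ by a nonzero number. It therefore preserves $\nu$.

For the second map, fix $w'$. The numbers $c_i=c_i(w')$ are nonnegative and $0<\sum_ic_i\le\theta$. Discard the indices with $c_i=0$, and let $m'$ be the number remaining. We recall Boole's argument [2].

The function $\sum_ic_i/(\mu_i-\alpha)$ is strictly increasing on each interval of its domain and vanishes at infinity. For $s\ne0$, it takes the value $1/s$ at exactly $m'$ points. Each of these points decreases with $s$ on each of the half-lines $s>0$ and $s<0$. They are the zeros of

$$\prod_i(\alpha-\mu_i)+s\sum_ic_i\prod_{j\ne i}(\alpha-\mu_j),$$

so their sum is $\sum_i\mu_i-s\sum_ic_i$. Hence the preimage under $\alpha\mapsto\alpha'$ of an interval $J\not\ni0$ has length $|J|\sum_ic_i$. The same identity follows for Borel sets, and integration over $w'$ completes the proof. □

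The measure $\nu$ is infinite, so a further argument is needed to bound probabilities.

**Proposition 7.** (Waiting time) *If $\mu_1\ge1$, then*

$$c^{-1}\theta^k\le\Pr\{N>k\}\le c\,k^{2m}\theta^k\qquad\forall\,k\ge1.$$

*Proof. Upper bound.* For fixed $w^0$ we have $|d\zeta_0|=\|Aw^0\|^2\alpha_0^{-2}|d\alpha_0|$. Thus the law of $(\alpha_0,w^0)$, restricted to $\alpha_0>1$, is at most $c\nu$. The quantity $\frac12\|w^j\|^2+\zeta_j$ does not increase, so $\|w^j\|\le M$ for a constant $M\geq1$.

Put $\varepsilon=\theta^k$ and

$$B=\{1<\alpha<\mu_m,\ \ (\varepsilon/\mu_m)^k\le|w_i|\le M\ \ \forall i\},\qquad B_0=B\cap\{\min_i|\alpha-\mu_i|<\varepsilon\}.$$

Then $\nu(B)\le ck^{2m}$ and $\nu(B_0)\le c\,\varepsilon k^{2m}$.

Suppose that $N>k$ and all $w_i^0\ge\varepsilon$. A step with $\min_i|\alpha_j-\mu_i|\ge\varepsilon$ multiplies each $|w_i|$ by at least $\varepsilon/\mu_m$. So either $(\alpha_{k-1},w^{k-1})\in B$, or the first $j<k$ with $\min_i|\alpha_j-\mu_i|<\varepsilon$ satisfies $(\alpha_j,w^j)\in B_0$. Proposition 6 gives

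$$\Pr\{N>k\}\le c\,\varepsilon+c\,\theta^{k-1}\nu(B)+c\sum_{j<k}\theta^j\nu(B_0)\le c\,k^{2m}\theta^k.$$

*Lower bound.* Let $\eta_i=w_i^2/w_m^2$ for $i<m$. A step multiplies $\eta_i$ by $(\mu_i-\alpha)^2/(\mu_m-\alpha)^2$. Since

$$2\alpha^*-\mu_m=\frac{\mu_m}{2\mu_m-1}<1\le\mu_i<\mu_m,$$

these factors are at most some $q\in(0,1)$ on a compact interval $J\subset(1,\mu_m)$ centred at $\alpha^*$. By (11), $\alpha'$ is a smooth function of $(\alpha,\eta)$ near $J\times\{0\}$, and it is given by (13) at $\eta=0$.

Fix $\eta^0$ with $\|\eta^0\|\le\delta$, and let dots denote derivatives with respect to $\alpha_0$. Suppose that $\alpha_0,\dots,\alpha_j\in J$ and $|\dot\alpha_0|\le\dots\le|\dot\alpha_j|$. Then $\|\eta^j\|\le\delta q^j$, and the product rule gives $\|\dot\eta^j\|\le c\,\delta jq^{j}|\dot\alpha_j|$. Consequently

$$\alpha_{j+1}-\alpha^*=-\frac{\alpha_j-\alpha^*}\theta+O(\delta),\qquad \frac{\dot\alpha_{j+1}}{\dot\alpha_j}=-\frac1\theta+O\big(\delta(j+1)q^j\big).$$

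For small $\delta$ the last ratio has modulus greater than one. Induction then yields nested intervals $J=J_0\supset J_1\supset\cdots$ such that $\alpha_j$ maps $J_j$ onto $J$. The errors in the ratios are summable, so $|\dot\alpha_j|\le c\theta^{-j}$ on $J_j$. Thus $|J_k|\ge\theta^k/c$, and $N>k$ for $\alpha_0\in J_k$.

Now take a compact set of positive measure consisting of small vectors $w^0$ with positive coordinates and $\|\eta^0\|\le\delta$. For small $\delta$ and $\alpha_0\in J$, the value $\zeta_0=\|Aw^0\|^2/\alpha_0-\langle w^0,Aw^0\rangle$ is small and positive. The density of $(\alpha_0,w^0)$ is therefore bounded below there. Integration over $w^0$ gives the lower bound. □

When $\mu_1<1$, the coefficient $c_1$ in (12) is negative, and we use different coordinates:

$$\rho_0=\zeta/w_1^2,\qquad \rho_i=w_i^2/w_1^2\ \ (i\ge2),\qquad h=\rho_m,\qquad e=(\rho_0,\rho_2,\dots,\rho_{m-1}).$$

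Then $\alpha$ is a rational function of $(h,e)$. A step of length $1/\alpha$ defines a rational map $\Lambda$ of $(h,e)$:

$$\rho_0'=\frac{\alpha(\alpha-1)}{(\alpha-\mu_1)^2}\,\rho_0,\qquad \rho_i'=\frac{(\alpha-\mu_i)^2}{(\alpha-\mu_1)^2}\,\rho_i. \tag{14}$$

The next proposition describes Akaike's two-cycles, together with their effect on $\rho_0$. Put

$$a=\mu_1\mu_m,\qquad b=(1-\mu_1)(\mu_m-1),\qquad R_i=(\mu_i-\mu_1)(\mu_m-\mu_i).$$

**Proposition 8.** *Let $\mu_1<1<\mu_m$ and $\bar h>0$. At $(\bar h,0)$ put $\beta=(\alpha-\mu_1)(\mu_m-\alpha)$.*

*(a) We have $\Lambda^2(\bar h,0)=(\bar h,0)$, $\alpha+\alpha'=\mu_1+\mu_m$ and $(\alpha-1)(\alpha'-1)=\beta-b$. As $\bar h$ varies, $\beta$ takes every value in $(0,(\mu_m-\mu_1)^2/4]$.*

*(b) Suppose that $\beta\ge b$, $2\beta>\max_iR_i$ and $\beta(a-b)<ab$. Then there is $q<1$ such that, in a real or complex neighbourhood of $(\bar h,0)$, two steps satisfy*

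$$|h''-h|\le c\|e\|,\qquad\|e''\|\le q\|e\|,\qquad|w_1''|\le q|w_1|. \tag{15}$$

*Proof.* (a) On $e=0$ we have $\alpha=(\mu_1^2+\mu_m^2h)/(\mu_1+\mu_mh)$, which ranges over $(\mu_1,\mu_m)$. Hence

$$\frac{\mu_m-\alpha}{\alpha-\mu_1}=\frac{\mu_1}{\mu_mh},\qquad h'=\frac{\mu_1^2}{\mu_m^2h}.$$

It follows that $h''=h$ and $\alpha'=\mu_1+\mu_m-\alpha$. Therefore

$$(s-\alpha)(s-\alpha')=(s-\mu_1)(s-\mu_m)+\beta\qquad\forall\,s,$$

and $s=1$ gives the remaining identity.

(b) Two steps multiply $w_1$, $\rho_0$ and $\rho_i$ $(1<i<m)$ by analytic functions of $(h,e)$. By the last identity, their values at $(\bar h,0)$ are respectively

$$\frac\beta{\beta+a},\qquad\frac{(\beta+a)(\beta-b)}{\beta^2},\qquad\Big(1-\frac{R_i}\beta\Big)^2.$$

All of these lie in $[0,1)$. Finally, $h''-h$ is analytic and vanishes on $e=0$. □

We can now prove the main result, with $\gamma$ restored.

**Theorem 9.** (Identification) *Assume (A1)–(A4), and let $A$ be symmetric with distinct eigenvalues $\lambda_1<\dots<\lambda_m$. Then $p_k=\lim_{r\to0}p_k(r)$ exists for every finite $k$, and the following hold.*

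*(a) If $\gamma\le\lambda_1$, then $p_\infty(r)\to0$ as $r\to0$, and*

$$c^{-1}\Big(1-\frac\gamma{\lambda_m}\Big)^k\le p_k\le c\,k^{2m}\Big(1-\frac\gamma{\lambda_m}\Big)^k\qquad\forall\,k\ge1.$$

*(b) If $\gamma\ge(\lambda_1+\lambda_m)/2$, then $p_\infty(r)\to0$ as $r\to0$.*

*(c) Let $\lambda_1<\gamma<(\lambda_1+\lambda_m)/2$ and $\omega(r)=O(r^\xi)$ for some $\xi\in(0,1]$. Suppose that*

$$\Big[\frac1{(\gamma-\lambda_1)(\lambda_m-\gamma)}-\frac1{\lambda_1\lambda_m}\Big]\max_i\,(\lambda_i-\lambda_1)(\lambda_m-\lambda_i)<2, \tag{16}$$

*which is automatic if $m=2$ or $\gamma\ge2\lambda_1$. Then there is a nonempty open subset of $W$ on which $K(x_r)=\infty$ for all small $r$. In particular, $\liminf_{r\to0}p_\infty(r)>0$.*

*Proof.* If $\mu_m\le1$, then (10) and Corollary 4 give $p_k=0$ for $k\ge1$, and there is nothing more to prove. Let $\mu_m>1$. Corollary 4, Proposition 5 and dominated convergence give $p_k=\Pr\{N>k\}$. Since $p_\infty(r)\le p_k(r)$ for every $k$,

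$$\limsup_{r\to0}p_\infty(r)\le\Pr\{N=\infty\}.$$

(a) This now follows from Proposition 7.

(b) Here $\mu_1+\mu_m\le2$, so $\mu_1<1$. Consider an orbit with $N=\infty$ and $w_1^0\ne0$. All $\alpha_k$ lie in $(1,\mu_m)$. By (14), $\rho_i\to0$ for $1<i<m$, and $h$ does not increase.

The limit of $h$ is positive, since otherwise (10) would give $\limsup\alpha_k\le\mu_1<1$. Hence $(\mu_m-\alpha_k)/(\alpha_k-\mu_1)\to1$, that is, $\alpha_k\to(\mu_1+\mu_m)/2$. This is impossible if $\mu_1+\mu_m<2$.

Let $\mu_1+\mu_m=2$. Then $\alpha_k\to1$, so $\rho_0\to0$ by (14), and the orbit tends to $(\bar h,0)$ with $\bar h=\mu_1/\mu_m$. At this point $\beta=b=(\mu_m-\mu_1)^2/4$, so (15) applies. On a small complex ball around $(\bar h,0)$, the $h$-components of $\Lambda^{2j}$ therefore converge uniformly to a holomorphic function $H$ with $H(h,0)=h$.

Our orbit enters the set of real points with $H=\bar h$, which is null. The Jacobian of $\Lambda$ at $(h,0)$ is triangular, with nonzero diagonal for generic $h$. Since $\Lambda$ is rational, preimages of null sets under $\Lambda$ are null. Thus $\Pr\{N=\infty\}=0$.

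(c) With $R=\max_iR_i$, condition (16) reads $R(a-b)<2ab$. Also $b(a-b)<ab$, and both $b$ and $R/2$ are smaller than $(\mu_m-\mu_1)^2/4$. We can therefore choose $\bar h$ so that $\beta$ is slightly larger than $\max\{b,R/2\}$ and (15) holds. By Proposition 8(a), both $\alpha$ and $\alpha'$ exceed one at $(\bar h,0)$. Take a small compact neighbourhood $U$ of this point on which all these properties persist.

For an actual iterate $x=x^*+u+z$, define $(h,e)$ using $\zeta=\langle f,z\rangle$ and the norms $w_i$ of the spectral components of $Au$. Put $s=w_1$. If $(h,e)\in U$, then $x=x_s(\tilde u,\tilde z)$ with $(\tilde u,\tilde z)$ in a fixed compact subset of $(T\setminus\{0\})\times C$. For small $s$, two applications of Proposition 3 show that the next two steps of (2) are shorter than one, and that

$$|h''-h|\le c\|e\|+cs^\xi,\qquad\|e''\|\le q\|e\|+cs^\xi,\qquad s''\le\tfrac{1+q}2\,s.$$

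As long as the even iterates stay in $U$, summation gives

$$|h_{2j}-h_0|+\|e_{2j}\|\le c\,(\|e_0\|+s_0^\xi),$$

with $c$ independent of $j$. By induction they stay in $U$ forever, provided that $(h_0,e_0)$ is close to $(\bar h,0)$ and $s_0$ is small. Then every $t_k$ is less than one.

For $x^0=x_r(u,z)$, the pair $(h_0,e_0)$ does not depend on $r$, and $s_0=O(r)$. This gives the required open set, with $z\ne0$.

It remains to check the two cases of (16). If $m=2$, the maximum is zero. If $\gamma\ge2\lambda_1$, then $\lambda_m>3\lambda_1$ and the bracket is at most $2/[\lambda_m(\lambda_m-2\lambda_1)]$. The maximum is at most $(\lambda_m-\lambda_1)^2/4$, which is less than $\lambda_m(\lambda_m-2\lambda_1)$. □

**Corollary 10.** *Under the assumptions of Theorem 9, let $m\le2$ and $\omega(r)=O(r^\xi)$ for some $\xi>0$. Then $p_\infty(r)\to0$ if and only if $\gamma\notin\big(\lambda_1,(\lambda_1+\lambda_m)/2\big)$.*

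*Proof.* Combine the three parts of Theorem 9. □

We finally drop both symmetry and (A4).

**Theorem 11.** (One step or never) *Assume (A1)–(A3), and suppose that no $A\in\mathcal A$ has a real eigenvalue. Put*

$$\kappa=\min\{\|v-sAv\|:v\in T,\ \|v\|=1,\ s\in\mathbb R,\ A\in\mathcal A\}\in(0,1],\qquad\bar\gamma=\frac{\kappa\tau^2}{5L}.$$

*Let $\gamma<\bar\gamma$. If $x^0$ is sufficiently close to $x^*$ and $x^1\notin X^*$, then $t_k\le\gamma/\bar\gamma$ for all $k\ge1$. Hence $K(x^0)=\infty$ and*

$$\|x^k-x^*\|\ge(1-\gamma/\bar\gamma)^{k-1}\|z^1\|>0\qquad\forall\,k\geq1.$$

*Moreover, $\liminf_{r\to0}p_\infty(r)$ tends to one as $\gamma\to0$.*

*Proof.* The number $\kappa$ is the least sine of the angle between $v$ and $Av$, so it is positive by compactness. We use the notation of Proposition 2.

Suppose that a step has length $t<1$. By (7), $\|z\|=O(\|w\|^2)$, so (6) gives $\|w(t)\|\ge(\kappa-o(1))\|w\|$. The first estimate in (7) then shows that the next iterate satisfies

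$$\zeta\le\frac{5L}{4\kappa}\|w\|^2. \tag{17}$$

Now let $x\notin X^*$ satisfy (17), and let $t$ be its step. By (3) and (6), $w(t)-w=-t(Aw+o(\|w\|))$ for some $A\in\mathcal A$. The inequality $\varphi(x+td)\le\varphi(x)$ and (5) give

$$\tfrac12t^2(\tau^2-o(1))\|w\|^2\le t\,(L+o(1))\|w\|^2+t\,(1+o(1))\zeta.$$

Thus, near $x^*$,

$$t\le\frac{9L}{2\kappa\tau^2}+o(1)\le\frac{5L}{\kappa\tau^2}.$$

In the original scaling this bound is $\gamma/\bar\gamma<1$. Induction and Proposition 2(a) prove the assertions about the run.

In the original scaling, (17) reads $\gamma^2\zeta\le\frac{5L}{4\kappa}\|PF(x)\|^2$. At $x_r(u,z)$ we have $\zeta\le r^2\|f\|$ and $\|PF(x_r)\|\ge(\tau\|u\|-o(1))r$. So (17) holds for small $r$ whenever $\|u\|\ge c_0\gamma$, with $c_0$ independent of $\gamma$. The probability of this event tends to one as $\gamma\to0$. □

Missing the face affects the speed of convergence. On $X^*$, if $\gamma\le L^2/\tau$, Proposition 2(b) with the trial step $t=\gamma\tau/L^2$ gives

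$$\varphi(x^{k+1})\le\big(1-\tau^2/L^2+o(1)\big)\varphi(x^k).$$

This limiting factor does not depend on $\gamma$. For the runs in Theorem 11, the convergence factor tends to one as $\gamma\to0$.

## 5 Examples

**Example 1.** Let $X=\mathbb R^{n-1}\times[0,1/\gamma]$ and $F(u,s)=(Au,\,1+\gamma s/2)$, with $A$ symmetric positive definite. On all of $X$,

$$d=-(Au/\gamma,\,s),\qquad\varphi(u,s)=\|Au\|^2/(2\gamma)+s.$$

After normalization, method (2) is exactly process (8), whose steps are invariant under $(w,\zeta)\mapsto(rw,r^2\zeta)$. In cases (a) and (b) of Theorem 9, the face is therefore reached from Lebesgue almost every point of $X$.

Exceptional points exist whenever $\gamma<\lambda_m$. By (13), if $u$ is an eigenvector for $\lambda_m$ and $\alpha_0=\alpha^*$, then every step has length $1/\alpha^*<1$.

**Example 2.** Let $X=\mathbb R^2\times\mathbb R_+$ and

$$F(x)=(x_1-\varepsilon x_2,\ \varepsilon x_1+x_2,\ 1+x_3).$$

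For $\varepsilon=0$, Theorem 9 gives $p_\infty(r)\to0$ for every $\gamma$. For any $\varepsilon\ne0$, Theorem 11 applies with $\bar\gamma=|\varepsilon|/(5+5\varepsilon^2)$. An arbitrarily small rotation thus reverses the behaviour as $\gamma\to0$.

**Example 3.** Consider Example 3 of [10] on $[1,6]\times[2,6]\times\dots\times[5,6]$, with $\gamma=1$. There

$$x^*\approx(2.153,2,3,4,5),\qquad f\approx(0,\,5.7,\,15.4,\,11.5,\,17.5),$$

so $X^*$ is an edge and (A3) holds. The mapping is not differentiable at $x^*$, but its two active pieces have the same derivative along the edge. Hence (A4) holds with $A\approx10.50$, and Theorem 9(a) gives $p_k^{1/k}\to1-1/A\approx0.905$.

Three questions remain open. For $m\ge3$, we have not decided the intermediate values of $\gamma$ that violate (16); all of them lie in $(\lambda_1,2\lambda_1)$. Nonsymmetric reduced Jacobians with a real eigenvalue are not covered. Finally, for general $F$, parts (a) and (b) of Theorem 9 concern the limit $r\to0$ and do not assert that $p_\infty(r)=0$ for a fixed $r$.
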